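# One-Sample Replacement for the Generalization Error Bound of Noisy Partial Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy partial label learning (NPLL), each training instance carries a set of candidate labels that may miss the correct one. Peng et al. (2025) bounded the excess risk in this setting by the noise rate, the mean size of the candidate label sets and the Rademacher complexity of the model. Their proof relies on symmetrization, the vector contraction inequality and McDiarmid's inequality. In this paper, we prove the same theorem without invoking any of these results. A short inequality about a single sample yields a supermartingale that starts below the complexity term and ends at the sampling error. A pointwise comparison of two labels then accounts for noise and ambiguity together. The proof is self-contained, needs no additional assumption, and gives slightly smaller constants.

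## 1 INTRODUCTION

Partial label learning (PLL) (Cour et al., 2011) trains a classifier when each instance comes with a candidate label set (CLS) containing its ground-truth label. NPLL (Lv et al., 2024) drops the guarantee that the ground-truth label is a candidate. Following Peng et al. (2025), we call a sample **normal** if its CLS contains the ground-truth label, and **noisy** otherwise.

Theorem 1 of Peng et al. (2025) quantifies the cost of this weak supervision. Its proof first bounds the gap between the true and empirical risks, using three results that each need their own argument. McDiarmid's inequality (McDiarmid, 1989) needs a martingale induction over the samples. Symmetrization is proved with a second, "ghost" sample. The vector contraction inequality (Maurer, 2016) needs another induction over the samples, and its constant $\sqrt2$ comes from the sharp Khintchine inequality (Szarek, 1976). The proof then expands the partial label risk into three sums and estimates it from above and from below.

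We observe that the intermediate quantities in this route are unnecessary. **Inside an expected supremum, the centered loss of one sample can be replaced directly by a randomly signed sum of the model's outputs on that sample.** One pass through the data then gives the high-probability bound. This paper makes the following contributions:

- We prove the replacement inequality in a four-line chain. It uses no ghost sample, and a fourth-moment calculation takes the place of Szarek's theorem.
- We obtain the complexity term and the confidence term from a single induction. The Rademacher complexity of the loss class never appears.
- We obtain the noise term by averaging one pointwise inequality, which is valid for normal and noisy samples alike.

## 2 PROBLEM SETUP

The samples $z_i=(\boldsymbol x_i,y_i)$, $1\le i\le n$, are i.i.d. on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,C\}$. The learner sees $\boldsymbol x_i$ and a nonempty CLS $Y_i\subseteq\mathcal Y$. Nothing is assumed about how the sets $Y_i$ are generated. Each classifier $f\in\mathcal F$ maps $\boldsymbol x$ to a probability vector $(f_1(\boldsymbol x),\dots,f_C(\boldsymbol x))$. If $n'\geq 1$ samples are normal, the noise rate and the mean CLS size of the normal samples are

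$$\epsilon=1-\frac{n'}{n},\qquad \alpha=\frac1{n'}\sum_{i:\,y_i\in Y_i}|Y_i|.$$

Losses are nonnegative, Lipschitz continuity refers to the Euclidean norm, and suprema over $\mathcal F$ are taken to be measurable. Peng et al. (2025) use the same conventions implicitly, in their Eqs. (13), (14), (19) and (20).

## 3 THEORETICAL ANALYSIS

For a loss $\mathcal L$, write $R(f)=\mathbb E\,\mathcal L(f(\boldsymbol x),y)$ for the true risk. The empirical risks under ground-truth labels and under candidate labels are

$$\widehat R(f)=\frac1n\sum_{i=1}^n\mathcal L(f(\boldsymbol x_i),y_i),\qquad \widehat R'(f)=\frac1n\sum_{i=1}^n\frac1{|Y_i|}\sum_{c\in Y_i}\mathcal L(f(\boldsymbol x_i),c).$$

Let $\hat f$ minimize $\widehat R'$ and let $f^*$ minimize $R$, both over $\mathcal F$. For $\mathcal H_y=\{f_y:f\in\mathcal F\}$ and independent uniform signs $s_i$, put

$$\mathfrak R_n(\mathcal H_y)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n s_if_y(\boldsymbol x_i)\ \ge 0.$$

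Definitions with an absolute value or a larger normalizing factor, such as that of Bartlett & Mendelson (2002), only increase this quantity, so the result covers them too.

**Theorem 1.** *Let $\mathcal L$ take values in $[0,M]$ and be $\rho$-Lipschitz in its first argument for every label. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat f)-R(f^*)\le 2\Big(1-\frac{1-\epsilon}{\alpha}\Big)M+2\sqrt3\,\rho\sum_{y=1}^C\mathfrak R_n(\mathcal H_y)+2M\sqrt{\frac{\log\frac1\delta}{2n}}.$$

Appendix A.1 contains the complete proof. The theorem of Peng et al. (2025) has the same first term, with $4\sqrt2$ in place of $2\sqrt3$ and $\log\frac2\delta$ in place of $\log\frac1\delta$, and it is vacuous for $\delta\ge1$. **Theorem 1 therefore implies it at full strength.** Their restrictions $0<\epsilon<1$ and $1<\alpha<C$ are not needed.

## 4 PROPOSED METHOD

The argument has two components, one for each bracket in

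$$R(\hat f)-R(f^*)=\Big[(R-\widehat R)(\hat f)-(R-\widehat R)(f^*)\Big]+\Big[\widehat R(\hat f)-\widehat R(f^*)\Big].\tag{1}$$

### 4.1 PROGRESSIVE SAMPLE REPLACEMENT

For the first bracket, we reveal the samples one at a time and track the expected supremum of a sum with one term per sample. A hidden sample contributes its randomly signed outputs. A revealed sample contributes its centered loss relative to $f^*$. At the start, this quantity is at most $n$ times the complexity term. At the end, it is at least $n$ times the first bracket. The replacement inequality says that revealing a sample does not increase it on average. Each step has range at most $2M$, which produces the confidence term.

**Difference with the previous proof.** The usual route can also be run in one direction only, and it then gives the constant $2\sqrt2$. It still needs concentration, symmetrization and contraction as three separate theorems. Here the induction that gives concentration also does the work of the other two. The step that permits this is to split the contribution $a$ of all other samples evenly between the mean loss $R$ and the observed loss $\ell$:

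$$2(a+R-\ell)=(a+2R)+(a-2\ell).$$

Both signs of the loss are already present on the right, so no ghost sample is needed to create them.

### 4.2 COMPARISON OF CANDIDATE LABELS

For the second bracket, pick a sample uniformly and then one of its candidates uniformly. Under this label, $\hat f$ is on average no worse than $f^*$, by the definition of $\hat f$. The label is correct with probability at least $(1-\epsilon)/\alpha$. When it is wrong, correcting it changes the loss difference by at most $2M$. This gives the first term of Theorem 1.

## 5 RELATED WORK

### 5.1 ERROR BOUNDS FOR PLL AND NPLL

Lv et al. (2020) and Feng et al. (2020) bound the estimation error of PLL methods through Rademacher complexity. Lv et al. (2024) study the averaged loss used here, under specific models of candidate generation. The closest work is Peng et al. (2025). The bound in terms of $\epsilon$ and $\alpha$ is due to them, and theirs is the only earlier proof of it that we know. Our use of the arithmetic–harmonic mean inequality is equivalent to their Jensen step. The label comparison is the standard coupling bound for total variation distance.

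### 5.2 CONTRACTION AND RELAXATION

The last two lines of Eq. (3) follow the two-function argument of Meir & Zhang (2003), in the vector form of Maurer (2016). The fourth-moment proof of Khintchine's inequality is classical, and Maurer also presents it. Potentials that combine past losses with randomly signed future terms come from the relaxation method of online learning (Rakhlin et al., 2012). In particular, Rakhlin & Sridharan (2016) use sign vectors on future i.i.d. instances. The exponential moment argument is that of Hoeffding (1963) and Azuma (1967). Our contribution is the direct one-sample comparison of Lemma 1, and its use to merge these ideas into one short proof.

## 6 CONCLUSION

We have given an elementary proof of the NPLL generalization error bound. It consists of a one-sample inequality, one induction over the data and a pointwise comparison of labels. The candidate sets enter only in the last step, which is deterministic. The bound therefore holds simultaneously for all choices of these sets, including sets reconstructed during training.

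# A APPENDIX

## A.1 PROOF OF THEOREM 1

Two lemmas bound the first bracket of Eq. (1), and we then bound the second directly. Let $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_n$ be uniform on $\{-1,1\}^C$, independent of each other and of the data. Define the bounded random functions on $\mathcal F$

$$\ell_i(f)=\mathcal L(f(\boldsymbol x_i),y_i),\qquad Z_i(f)=2\sqrt3\,\rho\,\langle\boldsymbol\sigma_i,f(\boldsymbol x_i)\rangle.$$

All suprema are over $\mathcal F$. We assume $M>0$, since otherwise there is nothing to prove.

**Lemma 1.** *For every $i$ and every bounded nonrandom $a:\mathcal F\to\mathbb R$,*

$$\mathbb E\sup\,(a+R-\ell_i)\le\mathbb E\sup\,(a+Z_i).$$

*Proof.* We drop the index $i$. For a unit vector $\boldsymbol v$, the sum $S=\langle\boldsymbol\sigma,\boldsymbol v\rangle$ has $\mathbb ES^2=1$ and $\mathbb ES^4=3-2\sum_cv_c^4\le3$. Hölder's inequality $\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$ gives $\mathbb E|S|\ge1/\sqrt3$. Hence, for all $f,g\in\mathcal F$,

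$$2\ell(f)-2\ell(g)\le2\rho\,\|f(\boldsymbol x)-g(\boldsymbol x)\|\le\mathbb E_{\boldsymbol\sigma}|Z(f)-Z(g)|.\tag{2}$$

It follows that

$$\begin{aligned}
2\,\mathbb E\sup\,(a+R-\ell)&\le\sup\,(a+2R)+\mathbb E\sup\,(a-2\ell)\\
&\le\mathbb E\sup_{f,g}\big[a(f)+a(g)+2\ell(f)-2\ell(g)\big]\\
&\le\mathbb E\sup_{f,g}\big[a(f)+a(g)+|Z(f)-Z(g)|\big]\\
&=\mathbb E\sup\,(a+Z)+\mathbb E\sup\,(a-Z).
\end{aligned}\tag{3}$$

The first line splits the supremum of a sum. The second uses $R=\mathbb E\ell$ and the third uses Eq. (2), each together with $\sup\mathbb E\le\mathbb E\sup$. In the fourth, the absolute value can be dropped because $f$ and $g$ are interchangeable. Since $Z$ and $-Z$ have the same law, the last line equals $2\,\mathbb E\sup\,(a+Z)$. ∎

**Lemma 2.** *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$(R-\widehat R)(f)-(R-\widehat R)(f^*)\le2\sqrt3\,\rho\sum_{y=1}^C\mathfrak R_n(\mathcal H_y)+2M\sqrt{\frac{\log\frac1\delta}{2n}}.$$

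*Proof.* Put $X_i(f)=(R-\ell_i)(f)-(R-\ell_i)(f^*)$, and for $0\le k\le n$ let

$$V_k=\mathbb E\Big[\sup\Big(\sum_{i\le k}X_i+\sum_{i>k}Z_i\Big)\ \Big|\ z_1,\dots,z_k\Big].$$

Then $V_n/n$ is the supremum of the left side of the lemma. Taking a separate supremum for each of the $C$ coordinates gives $V_0/n\le2\sqrt3\,\rho\sum_y\mathfrak R_n(\mathcal H_y)$.

Fix $z_1,\dots,z_{k-1}$. As a function of $z_k$, the increment $U=V_k-V_{k-1}$ has two properties.

- *Its mean is at most $0$.* Condition on $(z_i,\boldsymbol\sigma_i)_{i>k}$, which is independent of $(z_k,\boldsymbol\sigma_k)$. Apply Lemma 1 to sample $k$ with $a=\sum_{i<k}X_i+\sum_{i>k}Z_i$, and average. The term $(R-\ell_k)(f^*)$ in $X_k$ contributes nothing, because it has mean zero and does not depend on $f$.
- *It lies in an interval of length $2M$.* Since $\ell_k(f^*)-\ell_k(f)\in[-M,M]$, changing $z_k$ moves every $X_k(f)$, and hence $V_k$, by at most $2M$.

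These properties give $\mathbb Ee^{\lambda U}\le e^{\lambda^2M^2/2}$ for $\lambda>0$, which is Hoeffding's lemma. Indeed, $\psi(\lambda)=\log\mathbb Ee^{\lambda U}$ has $\psi(0)=0$ and $\psi'(0)\le0$. Its second derivative is the variance of a law supported on the same interval, so $\psi''\le M^2$.

Conditioning successively for $k=n,\dots,1$ yields $\mathbb Ee^{\lambda(V_n-V_0)}\le e^{n\lambda^2M^2/2}$. For $t>0$, Markov's inequality with $\lambda=t/M^2$ now gives

$$\mathbb P(V_n-V_0>nt)\le e^{-nt^2/(2M^2)}.$$

The right side equals $\delta$ at $t=2M\sqrt{\log(1/\delta)/(2n)}$. ∎

It remains to bound the second bracket of Eq. (1). Let $d_i(c)=\mathcal L(\hat f(\boldsymbol x_i),c)-\mathcal L(f^*(\boldsymbol x_i),c)$. Since $d_i$ takes values in $[-M,M]$, every label $c$ satisfies

$$d_i(y_i)\le d_i(c)+2M\,\mathbb I(c\ne y_i).$$

Averaging over $c\in Y_i$ and then over $i$ gives

$$\begin{aligned}
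\widehat R(\hat f)-\widehat R(f^*)&\le\widehat R'(\hat f)-\widehat R'(f^*)+2M\Big(1-\frac1n\sum_{i:\,y_i\in Y_i}\frac1{|Y_i|}\Big)\\
&\le2M\Big(1-\frac{1-\epsilon}{\alpha}\Big).
\end{aligned}\tag{4}$$

The second line holds because $\hat f$ minimizes $\widehat R'$, and because the sum is at least $n'/\alpha=n(1-\epsilon)/\alpha$ by the arithmetic–harmonic mean inequality. Substituting Eq. (4) and Lemma 2 with $f=\hat f$ into Eq. (1) proves Theorem 1. ∎
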